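\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gs}{\gamma^{\rm sym}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Recurrence of switched models with zero drift]{Recurrence of Threshold-Dependent and Adaptively Switched Models with Zero Drift:\\ Sharp Logarithmic Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real-valued process switches between $p\ge2$ regimes, each a nondegenerate L\'evy process (or random walk) with mean zero and with jumps of either sign. The regime in force may depend on the current level or on the entire past. We determine which of the conditions $\int y^2\log^{-\gamma}(e+|y|)\,\nu_i(\dd y)<\infty$ on the jump measures $\nu_i$ guarantee recurrence. The critical exponent is
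\[
\gamma_p=\min_{\xi>1}\frac{\xi\,(1+\xi^{-\lfloor p/2\rfloor})}{1-\xi^{-p}}.
\]
If $\gamma<\gamma_p$, then under every non-anticipating rule the process keeps returning to a fixed bounded interval. If $\gamma\ge\gamma_p$, there are $p$ such regimes and a level-dependent rule, with infinitely many thresholds, for which the modulus of the process tends to infinity. In particular, the critical exponent for two regimes is $4$, no moment of order below two ensures recurrence, and $\gamma=1$ is the largest exponent that works for all $p$. For symmetric regimes the critical exponent is $2(p+1)^{1+1/p}/p$.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long-run behavior of a one-dimensional process that alternates between finitely many regimes. Its starting point is the model of Boxma, Mandjes, Rutgers and Scheinhardt \cite{BMRS}, where one compound Poisson process is in force below a threshold and another one above it. Those authors propose multiple thresholds and L\'evy input as directions for further work. We allow both, we let the jumps have either sign, and we consider the critical situation in which every regime has mean zero. Each regime is then recurrent on its own. The question is whether switching can destroy this property, and we answer it by a sharp moment condition.

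Our method has an analytic and a combinatorial part. Lyapunov functions bound the strength of the obstacle that a switching rule can erect at a given spatial scale, in terms of the growth of the truncated variances at that scale. A scheduling problem then decides whether the available growth suffices to erect strong enough obstacles forever.

\subsubsection*{Models and objectives}
Fix $p\ge2$ and a filtration $(\mathcal F_t)$. We treat two models simultaneously.

\begin{itemize}
\item[$\circ$] In continuous time, $(Y_1,\dots,Y_p)$ is an $(\mathcal F_t)$-L\'evy process with independent components. Each $Y_i$ has mean zero, is not identically zero, and has Gaussian coefficient $\sigma_i^2$ and L\'evy measure $\nu_i$. A \emph{rule} is a predictable process $I$ with values in $\{1,\dots,p\}$, and the switched process is
\[
X(t)=x+\sum_{i=1}^p\int_0^t\mathbf 1_{\{I(s)=i\}}\,\dd Y_i(s).
\]
\item[$\circ$] In discrete time, $\nu_1,\dots,\nu_p$ are nondegenerate probability laws with mean zero, and $\sigma_i:=0$. A rule is a sequence of $\mathcal F_{n-1}$-measurable indices $I(n)$. The process $X$ is adapted and starts at $x$, and given $\mathcal F_{n-1}$ the step $X(n)-X(n-1)$ has law $\nu_{I(n)}$.
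\end{itemize}
A rule is \emph{level-dependent} if the regime is a piecewise constant function of the current position. The discontinuities of this function are the thresholds. We call the regimes \emph{symmetric} if all $\nu_i$ are symmetric. We call them \emph{jointly recurrent} if there is a $K<\infty$ such that, for every rule and every starting point, almost surely $|X(t)|\le K$ for arbitrarily large $t$. An interval is the appropriate target, since a rule can avoid a single point: take steps $\pm2$ when $|X|=1$, and steps $\pm1$ otherwise.

The goal is to find all $\gamma\ge0$ for which joint recurrence follows from
\begin{equation}\label{eq:moment}
\int_\R\frac{y^2}{\log^\gamma(e+|y|)}\,\nu_i(\dd y)<\infty,\qquad i=1,\dots,p.
\end{equation}
To state the answer, define
\begin{equation}\label{eq:gamma}
\gamma_p:=\min_{\xi>1}\frac{\xi\,(1+\xi^{-\lfloor p/2\rfloor})}{1-\xi^{-p}},
\qquad
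\gs_p:=\min_{\xi>1}\frac{2\xi}{1-\xi^{-p}}=\frac{2(p+1)^{1+1/p}}{p}.
\end{equation}
Theorems \ref{thm:rec} and \ref{thm:trans} below establish the following.
\begin{itemize}
\item[$\circ$] \emph{Condition \eqref{eq:moment} implies joint recurrence if and only if $\gamma<\gamma_p$.} In particular, for two regimes it does so if and only if $\gamma<4$.
\item[$\circ$] \emph{For symmetric regimes, \eqref{eq:moment} implies joint recurrence if and only if $\gamma<\gs_p$.}
\end{itemize}
Both statements hold in both models. The counterexamples are level-dependent, so rules with memory have the same critical exponents as rules that only use thresholds.

\subsubsection*{Motivation}
In risk and storage models, mean zero is the border of the net profit condition and of the stability condition. With jumps in both directions, $X$ may be read as a balance that is allowed to become negative, such as an inventory with backlog. Joint recurrence says that no operating policy can keep this balance away from a fixed interval forever.

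With one threshold, or with regular power tails, the critical moment for recurrence is of order $3/2$; see below. One might expect the same for general switching. Our results show that the true condition is much closer to a finite variance, and that it depends on the number of regimes. Very few thresholds are needed to see the difference: our transient examples have $O(\log\log\log R)$ of them in $[-R,R]$. The effect cannot be detected through phase-type approximations, as these have finite variance.

The value $4$ has a simple heuristic explanation. Add to a centred law a rare jump of size $b$ that multiplies its variance by $A$. At levels below $b/2$, the compensator of this jump acts as a drift, and the jump itself passes over the origin. If one regime provides such an outward drift on the right and the other one on the left, the result is a barrier that is crossed inwards with probability about $e^{-cA}$. This protects the origin until the process reaches a level of about $e^{cA}$, where a new barrier is needed. For barriers at levels $b_k$, put $s_k=\log\log b_k$. The $k$-th barrier then adds about $s_{k+1}$ to the logarithm of the truncated variance, and \eqref{eq:moment} essentially demands that $s_2+\dots+s_{k+1}\le\gamma s_k$. This can be sustained precisely when $\gamma\ge4$. The main work is to prove that no other jump laws and no other rule do better.

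\subsubsection*{Related literature}
A single centred random walk is recurrent by the theorem of Chung and Fuchs \cite{CF}. The closest predecessor of the present work is the paper of Durrett, Kesten and Lawler \cite{DKL} on walks that switch between finitely many centred laws. They proved recurrence for finite variances, the case $\gamma=0$ of \eqref{eq:moment}, and showed that it can fail for infinite variances. Kesten and Lawler \cite{KL} considered two laws used in a deterministic order, with finite moments of orders $q_1,q_2\in(1,2)$. They proved that the walk cannot tend to $+\infty$ or $-\infty$ if $q_1+q_2>3$. Adapted switching in higher dimensions, with more than two moments, is studied in \cite{PPS}.

The random walk with a single threshold is the oscillating random walk of Kemperman \cite{Kem}. Rogozin and Foss \cite{RF} found transient centred examples, with a phase transition at tail index $3/2$. Moment conditions for its recurrence on $\mathbb Z$ are given in \cite{Vo}; see also \cite{Bre}. The transition at $3/2$ persists for more general Markov chains whose increments have exact power tails \cite{GMPW,MPW1}. We are not aware of an earlier sharp moment condition for recurrence under arbitrary rules. L\'evy models with one threshold are constructed in \cite{KyL,NY}. Their construction plays no role here, because our recurrence theorem covers any process of the above form, and our examples are elementary Markov chains.

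Two of our tools have a history. Power and exponential Lyapunov functions are standard; see \cite{MPW2}. Extremal problems solved by geometric sequences are classical in search theory \cite{Gal}. For even $p$ the constant $\gamma_p$ also occurs in the scheduling of contract algorithms \cite{BPZF,LAH}, and the idea of summing the constraints over all processors, used in the appendix, is borrowed from that literature.

\subsubsection*{Organization}
Section \ref{sec:prelim} introduces the truncated moments and gives two basic estimates. Section \ref{sec:aux} analyzes the process at a single spatial scale. Section \ref{sec:rec} combines the scales and proves recurrence below the critical exponent, and Section \ref{sec:trans} constructs transient models at the critical exponent. Section \ref{sec:concl} lists open questions. The scheduling problem is solved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:prelim}

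This section sets up the notation and provides the martingale estimates used later. These estimates are uniform in the rule. After a finite stopping time, the shifted process is again a switched process, so they also hold conditionally on the past at such a time.

\subsection{Truncated moments}
For $r>0$, define
\begin{gather*}
Q_i(r):=\sigma_i^2+\int_{|y|\le r}y^2\,\nu_i(\dd y),\qquad
G_i(r):=\int_{|y|>r}|y|\,\nu_i(\dd y),\\
W_i(r):=Q_i(r)+rG_i(r)=\sigma_i^2+\int_\R|y|\min\{|y|,r\}\,\nu_i(\dd y).
\end{gather*}
The functions $Q_i$ and $W_i$ are nondecreasing, and $W_i>0$. By nondegeneracy, there is a $q>0$ with $Q_i(r)\ge q$ for all $i$ and all large $r$. In Sections \ref{sec:prelim}--\ref{sec:rec} we work under the following consequence of \eqref{eq:moment}. There is no loss in taking $\gamma$ positive.

\begin{assumption}\label{ass}
For some $\gamma>0$ and all $i$, we have $Q_i(r)=O(\log^\gamma r)$ as $r\to\infty$.
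\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on the regimes and on $\gamma$, and a level is \emph{large} if it exceeds such a constant. We write
\[
\ell(r):=(\log r)^{\gamma+1}.
\]

\begin{lemma}\label{lem:tails}
For large $r$, with $\ell=\ell(r)$,
\[
W_i(r)\le C\log^\gamma r,\qquad rG_i(r\ell)\le \frac C{\log r},\qquad W_i(r\ell)\le2Q_i(r\ell^2).
\]
\end{lemma}

\begin{proof}
A dyadic decomposition gives
\[
G_i(r)\le\sum_{n\ge0}\frac{Q_i(2^{n+1}r)}{2^nr}\le \frac{C\log^\gamma r}{r},
\]
which implies the first two bounds. Moreover, $W_i(r\ell)\le Q_i(r\ell^2)+r\ell\,G_i(r\ell^2)$, and the last term is at most $C/\log r\le q$.
\end{proof}

\subsection{Exit estimates}
In both models the generator of regime $i$ is
\[
\cL_ih(x)=\tfrac12\sigma_i^2h''(x)+\int_\R\bigl(h(x+y)-h(x)-yh'(x)\bigr)\,\nu_i(\dd y).
\]
We need Dynkin's inequality for functions that may be discontinuous at the boundary of the domain. Call a Borel function $h$ \emph{admissible} for an open set $D$ if there is a $C^2$ function $h_0$, with bounded first and second derivatives, such that $h\ge h_0$ on $\R$ and $h=h_0$ on $D$.

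\begin{lemma}\label{lem:dynkin}
Let $h$ be admissible for $D$, let $X(0)=x\in D$, and let $\tau$ be the exit time from $D$. If $\cL_ih\ge\beta$ on $D$ for all $i$, then
\[
\E\,h(X(t\wedge\tau))\ge h(x)+\beta\,\E(t\wedge\tau),\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
In discrete time, $\cL_ih(x)$ is the expected increment of $h$, and the claim is immediate. In continuous time, It\^o's formula shows that $h_0(X(t))-\int_0^t\cL_{I(s)}h_0(X(s))\,\dd s$ is a martingale. The function $h_1:=h-h_0$ is nonnegative and vanishes on $D$. Hence $h_1(X(t\wedge\tau))$ dominates the sum of $h_1(X(s))$ over the jump times $s\le t\wedge\tau$. By the compensation formula,
\[
\E\,h_1(X(t\wedge\tau))\ge\E\int_0^{t\wedge\tau}\!\!\int_\R h_1(X(s)+y)\,\nu_{I(s)}(\dd y)\,\dd s.
\]
For $s<\tau$ the inner integral equals $\cL_{I(s)}h_1(X(s))$. Adding the two contributions gives the claim.
\end{proof}

\begin{lemma}\label{lem:exit}
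Let $\rho$ be large, let $|X(0)|<\rho$, and let $\tau$ be the exit time from $(-\rho,\rho)$. Then
\[
\E\sup_{s\le\tau}|X(s)|\le4\rho\,\ell(\rho),\qquad \E\,\tau\le C\rho^2\ell(\rho).
\]
\end{lemma}

\begin{proof}
Put $Z_t:=\sup_{s\le t\wedge\tau}|X(s)|$ and $N:=\rho\,\ell(\rho)$. Take a $C^2$ function $h$ with $h(0)=h'(0)=0$ and $0\le h''\le2$, such that $h''=2$ on $[-2\rho,2\rho]$ and $h''=0$ outside $[-3\rho,3\rho]$. Then $0\le h(z)\le6\rho|z|$, and $\cL_ih\ge Q_i(\rho)\ge q$ on $(-\rho,\rho)$. Lemma \ref{lem:dynkin} yields
\[
q\,\E(t\wedge\tau)\le6\rho\,\E Z_t.
\]
On the other hand, $Z_t$ is at most $\rho+N$ plus the total size of the jumps larger than $N$ up to time $t\wedge\tau$. Thus $\E Z_t$ is finite, and by Lemma \ref{lem:tails},
\[
\E Z_t\le2N+\max_iG_i(N)\,\E(t\wedge\tau)\le2N+\tfrac12\E Z_t.
\]
So $\E Z_t\le4N$, and both bounds follow on letting $t\to\infty$.
\end{proof}

In particular, $X$ leaves every bounded set in finite time.

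\section{Auxiliary results for a single scale}\label{sec:aux}

In this section we bound from below the probability that the process moves towards the origin. At most levels a classical Lyapunov function applies. The remaining levels require a finer argument.

\subsection{Calm levels}
A level $x>0$ is \emph{calm} if $15\,x\,G_i(x/2)\le Q_i(x/2)$ for all $i$.

\begin{lemma}\label{lem:calm}
Suppose that $0<u<|X(0)|<v$ and that all levels in $(u,v)$ are calm. Then the probability that $|X|$ reaches $[v,\infty)$ before $[0,u]$ is at most $(|X(0)|/v)^{1/2}$.
\end{lemma}

\begin{proof}
Let $f(z):=|z|^{1/2}$ and $x>0$. On $[x/2,3x/2]$ we have $\frac12f''\le-x^{-3/2}/15$. For every $y$ we have $f(x+y)-f(x)-yf'(x)\le|y|x^{-1/2}$. We use the first bound for the Gaussian part and for $|y|\le x/2$, and the second one for $|y|>x/2$. This gives
\[
\cL_if(x)\le x^{-3/2}\Bigl(-\tfrac1{15}Q_i(x/2)+xG_i(x/2)\Bigr),
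\]
and the same bound holds at $-x$. Now apply Lemma \ref{lem:dynkin} to $-f$ on $\{u<|z|<v\}$, and then use Fatou's lemma and Markov's inequality.
\end{proof}

If the variances are finite, all large levels are calm and Lemma \ref{lem:calm} already gives joint recurrence. Under Assumption \ref{ass} there may be exceptional levels, but they are rare. Put $r_n:=(5/4)^n$. An index $n\ge0$ is \emph{rough} if $(r_n,r_{n+1}]$ contains a level that is not calm.

\begin{lemma}\label{lem:count}
For large $R$, at most $C\log\log R$ indices $n$ with $r_n\le R$ are rough.
\end{lemma}

\begin{proof}
Suppose that $x$ is not calm, and put $u=x/2$. For some $i$ we have $Q_i(u)<30uG_i(u)$, so that
\[
W_i(u)-W_i(u/2)\ge \tfrac12uG_i(u)\ge \tfrac1{62}W_i(u).
\]
Hence the nondecreasing function $\sum_i\log W_i$ increases by at least $1/62$ over $(x/4,x/2]$. Choose one such $x$ for every rough index. The resulting intervals lie in $(1/4,R]$ and cover no point more than five times. By Lemma \ref{lem:tails}, the total increase over $(1/4,R]$ is at most $C\log\log R$.
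\end{proof}

\subsection{Crossing a barrier}
For large $r$, with $\ell=\ell(r)$, we measure the growth of the truncated variance around the scale $r$ by
\begin{equation}\label{eq:A}
A_i(r):=\frac{Q_i(r\ell^2)}{Q_i(r/\ell)},\qquad\text{so that}\qquad 1\le A_i(r)\le C\log^\gamma r.
\end{equation}
Let $A_{(1)}(r)\ge A_{(2)}(r)$ be the two largest of these $p$ numbers. The \emph{strength} of the scale $r$ is
\begin{equation}\label{eq:a}
a(r):=\begin{cases}\sqrt{A_{(1)}(r)}&\text{if the regimes are symmetric},\\[1mm]
\max\bigl\{\sqrt{A_{(1)}(r)},\,A_{(2)}(r)\bigr\}&\text{otherwise}.\end{cases}
\end{equation}
The next result is the key estimate. Its point is that the largest factor enters only through its square root. A single regime may push strongly outwards on one side of the origin. However, the jumps that compensate this push carry the process to the other side, where the same regime pushes inwards.

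\begin{proposition}\label{prop:barrier}
Let $r$ be large, $\ell=\ell(r)$, and $r<|X(0)|\le5r/4$. Under any rule, $X$ enters $[-r,r]$ before leaving $(-r\ell,r\ell)$ with probability at least $\ell^{-200a(r)}$.
\end{proposition}

\begin{proof}
We omit the argument $r$ and put
\[
\alpha:=100a,\qquad \phi(z):=z^{-\alpha},\qquad \varepsilon:=\ell^{-\alpha-3},\qquad q_i:=Q_i(r/\ell)\ge q.
\]
By \eqref{eq:A} we have $100\le\alpha\le\ell$ and $12A_i\le\ell$. For a number $N\in[3r/2,r\ell]$ to be chosen, define
\[
h(z):=\begin{cases}
\varepsilon\,\bigl(\phi(z)-\phi(3r/2)\bigr)^+,&z>r,\\
\phi(r/2),&|z|\le r,\\
\bigl(\phi(-z)-\phi(N)\bigr)^+,&z<-r,
\end{cases}
\qquad D:=(-N,-r)\cup(r,3r/2).
\]
For all $z\ge r/2$,
\begin{equation}\label{eq:minor}
h(z)\ge\varepsilon\bigl(\phi(z)-\phi(3r/2)\bigr),\qquad h(-z)\ge\phi(z)-\phi(N).
\end{equation}
Cutting these two minorants off smoothly on $r/2\le|z|\le r$ shows that $h$ is admissible for $D$. We will choose $N$ so that $\cL_ih\ge0$ on $D$ for all $i$.

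\smallskip
\emph{Step 1: a bound for every regime.} For $r<x<r\ell$, put
\[
\kappa=\kappa(x):=\max\{r/2,x/3\}\in[x/3,x/2],\qquad \mu_i(\kappa):=\int_{|y|\ge\kappa}y\,\nu_i(\dd y).
\]
Lemma \ref{lem:tails} gives $W_i(\kappa)\le2A_iq_i$. Consequently,
\begin{equation}\label{eq:big}
x^2\nu_i(|y|\ge\kappa)\le9W_i(\kappa)\le18a^2q_i\le\frac{\alpha^2q_i}{16},
\qquad
x|\mu_i(\kappa)|\le3W_i(\kappa)\le6A_iq_i.
\end{equation}

Let $x\in(r,3r/2)$, and consider the integrand $h(x+y)-h(x)-yh'(x)$. If $|y|<\kappa$, then $x+y>r/2$, so the integrand is nonnegative by \eqref{eq:minor} and the convexity of $\phi$. If moreover $|y|\le r/\ell$, then $|y|\le x/\alpha$. Since $(1+1/\alpha)^{\alpha+2}\le4$, Taylor's formula shows that the integrand is then at least $\frac18\varepsilon\alpha^2x^{-\alpha-2}y^2$. The Gaussian term satisfies the same bound with $\sigma_i^2$ in place of $y^2$. Finally, if $|y|\ge\kappa$, the integrand is at least
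\[
h(x+y)-\varepsilon x^{-\alpha}+\varepsilon\alpha x^{-\alpha-1}y.
\]
Adding these contributions and using \eqref{eq:big}, we find
\begin{equation}\label{eq:right}
\cL_ih(x)\ge\varepsilon\alpha x^{-\alpha-2}\Bigl(\frac{\alpha q_i}{16}+x\mu_i(\kappa)\Bigr)+\int_{|y|\ge\kappa}h(x+y)\,\nu_i(\dd y),\qquad r<x<3r/2.
\end{equation}
The same computation on the negative side, where we drop the last term, gives
\begin{equation}\label{eq:left}
\cL_ih(-x)\ge\alpha x^{-\alpha-2}\Bigl(\frac{\alpha q_i}{16}-x\mu_i(\kappa)\Bigr),\qquad r<x<N.
\end{equation}
Both right-hand sides are nonnegative if $\nu_i$ is symmetric. By \eqref{eq:big}, they are also nonnegative if $A_i\le a$. In view of \eqref{eq:a}, this settles all regimes but at most one, whatever the value of $N$.

\smallskip
\emph{Step 2: the remaining regime.} Call it regime $1$. Replacing $X$ by $-X$ if necessary, we may assume that $d:=-\mu_1(r/2)\ge0$. If $d\le q_1/r$, take $N=3r/2$. Then $\kappa=r/2$ throughout $D$, and the right-hand sides of \eqref{eq:right} and \eqref{eq:left} are nonnegative.

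Suppose now that $d>q_1/r$, and set
\[
N_0:=\inf\Bigl\{z\ge r/2:\int_{[-z,-r/2]}|y|\,\nu_1(\dd y)\ge\frac{q_1}{2r}\Bigr\},\qquad N:=\max\{N_0,3r/2\}.
\]
We have $\int_{y\le-r/2}|y|\,\nu_1(\dd y)\ge d>q_1/r$, while $G_1(r\ell)<q_1/(2r)$ by Lemma \ref{lem:tails}. Therefore $N_0\le r\ell$. For $r/2\le\kappa\le N_0$, the minimality of $N_0$ gives
\[
\mu_1(\kappa)\le-d+\int_{(-\kappa,-r/2]}|y|\,\nu_1(\dd y)\le-d+\frac{q_1}{2r}\le0.
\]
Since $\kappa(x)\le N_0$ for all $x\in(r,N)$, the right-hand side of \eqref{eq:left} is nonnegative.

It remains to treat $x\in(r,3r/2)$, where $\kappa=r/2$. A jump $y\in[-N_0,-r/2]$ takes $x$ into $(r-N,r)$. On that interval,
\[
h\ge\phi(N-r)-\phi(N)\ge\alpha rN^{-\alpha-1}\ge\alpha r^{-\alpha}\ell^{-\alpha-1}.
\]
The infimum defining $N_0$ is attained, so these jumps have $\nu_1$-mass at least $q_1/(2rN_0)\ge q_1/(2r^2\ell)$. Thus \eqref{eq:big} and \eqref{eq:right} give
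\[
\cL_1h(x)\ge\alpha q_1r^{-\alpha-2}\Bigl(-6\varepsilon A_1+\tfrac12\ell^{-\alpha-2}\Bigr)\ge0.
\]

\smallskip
\emph{Step 3: conclusion.} Outside $D$, the function $h$ equals $\phi(r/2)$ on $[-r,r]$ and vanishes elsewhere. By Lemma \ref{lem:dynkin} and bounded convergence, the probability of leaving $D$ into $[-r,r]$ is at least
\[
\frac{h(X(0))}{\phi(r/2)}\ge\varepsilon\Bigl(\bigl(\tfrac25\bigr)^\alpha-\bigl(\tfrac13\bigr)^\alpha\Bigr)\ge\varepsilon\,3^{-\alpha}\ge\ell^{-2\alpha}.\qedhere
\]
\end{proof}

\section{Recurrence under arbitrary switching}\label{sec:rec}

We first reduce joint recurrence to a bound on the strengths $a(r)$. We then show that this bound always holds below the critical exponent. Fix $K=r_{n_0}$ so large that \eqref{eq:A}, Lemma \ref{lem:exit} and Proposition \ref{prop:barrier} apply at all levels from $K$ on.

\subsection{Decomposition}

\begin{proposition}\label{prop:crit}
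Suppose that, for some $\delta\in(0,1)$, there are arbitrarily large $R$ with
\begin{equation}\label{eq:crit}
\sup_{K\le r\le R}a(r)\le(\log R)^{1-\delta}.
\end{equation}
Then the regimes are jointly recurrent.
\end{proposition}

\begin{proof}
It suffices to show that $X$ enters $[-K,K]$ almost surely, for any rule and any starting point. This can then be applied after each of the times $1,2,\dots$

Let $R$ satisfy \eqref{eq:crit}, and let $J$ be the number of rough indices $n$ with $r_n\le R$. By Lemma \ref{lem:count}, $J\le C\log\log R$. The pigeonhole principle provides grid points $u=r_n$ and $v=r_{n'}$ in $[\sqrt R,R]$ such that all levels in $(u,v)$ are calm and
\begin{equation}\label{eq:gap}
\log\frac vu\ge\frac{c\log R}{\log\log R}.
\end{equation}
Put $\rho:=u\,\ell(u)$. We take $R$ so large that $\max\{K,|X(0)|\}\le u$ and $\rho<v$.

\smallskip
\emph{Step 1: descent.} We claim that, from any point of $[-u,u]$, the process enters $[-K,K]$ before leaving $(-\rho,\rho)$ with probability at least
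\[
\pi:=10^{-(J+1)}\,\ell(R)^{-400J(\log R)^{1-\delta}}.
\]
Suppose that $|X|$ currently lies in $(r_j,r_{j+1}]$, with $n_0\le j<n$. There are two cases.

If $j$ or $j+1$ is rough, we apply Proposition \ref{prop:barrier} with $r=r_j$. With probability at least $\ell(R)^{-200(\log R)^{1-\delta}}$, the process enters $[-r_j,r_j]$ without leaving $(-\rho,\rho)$.

Otherwise, let $j'\ge n_0$ be the smallest index such that none of $j',\dots,j+1$ is rough. By Lemma \ref{lem:calm}, the process enters $[-r_{j'},r_{j'}]$ before $|X|$ reaches $r_{j+2}$ with probability at least $1-\sqrt{4/5}>1/10$.

Each successful move lowers $j$. Hence there are at most $2J$ moves of the first kind. A move of the second kind occurs at most once in each maximal run of indices that are not rough, and so at most $J+1$ times. This proves the claim.

\smallskip
\emph{Step 2: repeated attempts.} An attempt starts in $[-u,u]$. It first runs until $X$ enters $[-K,K]$, which is a success, or leaves $(-\rho,\rho)$. In the latter case it continues until either $|X|\le u$, when a new attempt starts, or $|X|\ge v$, which is an escape. We stop at the first success or escape.

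Every attempt has finite duration. Given the past, it succeeds with probability at least $\pi$, so the expected number of attempts is at most $1/\pi$. By Lemmas \ref{lem:exit} and \ref{lem:calm} and Jensen's inequality, it ends in an escape with conditional probability at most $\eta:=(4\rho\,\ell(\rho)/v)^{1/2}$. Hence the probability of never entering $[-K,K]$ is at most $\eta/\pi$. By \eqref{eq:gap},
\[
\log\frac\eta\pi\le-\frac{c\log R}{\log\log R}+C(\log\log R)^2(\log R)^{1-\delta},
\]
which tends to $-\infty$ as $R\to\infty$.
\end{proof}

\subsection{Derivation of the critical exponent}
By \eqref{eq:a}, a scale of strength $a$ requires that two truncated variances grow by a factor $a$, or that one of them grows by a factor $a^2$. In logarithmic terms, two charges of size $\log a$ have to be placed on the regimes. This leads to the following scheduling problem, which is solved in Appendix \ref{app}.

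\begin{lemma}\label{lem:sched}
Let $p\ge1$ and $0<s_1\le s_2\le\cdots$. At each stage $k\ge1$, two tokens of weight $s_{k+1}$ are placed on the regimes $1,\dots,p$, possibly both on the same regime. Let $\Lambda_i(k)$ be the total weight on regime $i$ after stage $k$, and suppose that
\[
\Lambda_i(k)\le\Gamma s_k\qquad\text{for all $i$ and $k$}.
\]
Then $\Gamma\ge\gamma_p$. If the two tokens of each stage are placed on the same regime, then $\Gamma\ge\gs_p$.
\end{lemma}

We can now prove the first main result.

\begin{theorem}\label{thm:rec}
Consider $p\ge2$ nondegenerate regimes with mean zero, in either model. Suppose that they satisfy \eqref{eq:moment}, or merely $Q_i(r)=O(\log^\gamma r)$ for all $i$. If $\gamma<\gamma_p$, or if the regimes are symmetric and $\gamma<\gs_p$, then they are jointly recurrent.
\end{theorem}

\begin{proof}
Let $\gamma^*:=\gs_p$ for symmetric regimes and $\gamma^*:=\gamma_p$ otherwise, and note that $\gamma_p\le\gs_p$. We may assume that $\gamma>0$. Choose $\delta\in(0,1)$ with $\gamma/(1-\delta)<\gamma^*$. If the regimes are not jointly recurrent, Proposition \ref{prop:crit} shows that
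\begin{equation}\label{eq:fail}
\text{for every sufficiently large $R$ there is an $r\in[K,R]$ with $a(r)>(\log R)^{1-\delta}$.}
\end{equation}
We derive from \eqref{eq:fail} a schedule that contradicts Lemma \ref{lem:sched}.

\smallskip
\emph{Step 1: a scaling limit.} For $T\ge1$, consider the nondecreasing functions
\[
F_i^T(u):=\frac1T\log\Bigl(1+Q_i\bigl(\exp(e^{Tu})\bigr)\Bigr),\qquad u>0.
\]
They satisfy $0\le F_i^T(u)\le\gamma u+C/T$. By Helly's selection theorem, along some sequence $T\to\infty$ they converge pointwise to nondecreasing functions $F_i$ with $0\le F_i(u)\le\gamma u$. The jumps $\Delta_i(s):=F_i(s+)-F_i(s-)$ therefore satisfy
\begin{equation}\label{eq:budget}
\sum_{0<s\le u}\Delta_i(s)\le\gamma u,\qquad u>0.
\end{equation}
Let $\Delta_{(1)}(s)\ge\Delta_{(2)}(s)$ be the two largest jumps at $s$. Put $w(s):=\frac12\Delta_{(1)}(s)$ for symmetric regimes, and $w(s):=\max\{\frac12\Delta_{(1)}(s),\Delta_{(2)}(s)\}$ otherwise. We claim that
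\begin{equation}\label{eq:cover}
w^*(u):=\sup_{0<s\le u}w(s)\ge(1-\delta)u,\qquad u>0.
\end{equation}

Fix $u$, and apply \eqref{eq:fail} with $R=\exp(e^{Tu})$. This gives $r=r(T)\le R$ with $\log a(r)>(1-\delta)Tu$. By \eqref{eq:A}, we also have $\log a(r)\le\gamma\log\log r+C$. Along a further subsequence, $T^{-1}\log\log r$ thus converges to some $s\in[(1-\delta)u/\gamma,u]$. Both $\log\log(r\ell(r)^2)$ and $\log\log(r/\ell(r))$ equal $\log\log r+o(1)$. Since $Q_i(r/\ell(r))\ge q$, it follows that
\[
\limsup_{T\to\infty}\frac1T\log A_i(r)\le F_i(s+\epsilon)-F_i(s-\epsilon)\qquad\text{for all }\epsilon\in(0,s).
\]
Letting $\epsilon\downarrow0$ and using \eqref{eq:a}, we obtain $(1-\delta)u\le w(s)$. This proves \eqref{eq:cover}.

\smallskip
\emph{Step 2: the schedule.} By \eqref{eq:budget}, a bounded interval contains only finitely many $s$ with $w(s)\ge1-\delta$. Together with \eqref{eq:cover}, this shows that on $[1,\infty)$ the function $w^*$ is an unbounded, right-continuous step function with finitely many jumps on bounded intervals. Let $s_1<s_2<\cdots$ be its jump points in $(1,\infty)$. Then
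\[
w(s_k)=w^*(s_k)=w^*(s_{k+1}-)\ge(1-\delta)s_{k+1}.
\]
If some regime has $\Delta_i(s_k)\ge2(1-\delta)s_{k+1}$, we place both tokens of stage $k$ on it. This always happens for symmetric regimes. Otherwise two regimes have $\Delta_i(s_k)\ge(1-\delta)s_{k+1}$, and we place one token on each. By \eqref{eq:budget},
\[
(1-\delta)\Lambda_i(k)\le\sum_{j\le k}\Delta_i(s_j)\le\gamma s_k.
\]
Lemma \ref{lem:sched} now gives $\gamma/(1-\delta)\ge\gamma^*$, contrary to the choice of $\delta$.
\end{proof}

\section{Threshold-based transient models}\label{sec:trans}

In this section we show that Theorem \ref{thm:rec} fails at the critical exponent itself. We work in discrete time. To obtain the continuous-time examples, let $Y_i$ be the compound Poisson process with rate $1$ and jump law $\nu_i$. The switched process is then the same chain, run at the epochs of a Poisson process.

We treat the \emph{general case}, with $\gamma=\gamma_p$, and the \emph{symmetric case}, with $\gamma=\gs_p$, side by side. In each case $\xi>1$ denotes a minimizer in \eqref{eq:gamma}.

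\subsection{Construction}
Define
\[
b_k:=\bigl\lceil\exp\bigl(e^{\xi^k}/100\bigr)\bigr\rceil,\qquad L_k:=\log b_k,\qquad\theta_k:=\frac{16L_{k+1}}{b_k},\qquad M_k:=\frac{(100L_k)^\gamma}{b_k}.
\]
Then $L_{k+1}/L_k\to\infty$ and $L_{k+1}=O(L_k^\xi)$. We can therefore fix $k_0$ such that $\sum_{k\ge k_0}M_k\le\frac14$ and, for all $k\ge k_0$,
\begin{gather}
8b_{k-1}<b_k,\qquad\theta_kb_{k-1}\le1,\qquad\sum_{j>k}M_j\le\theta_k,\label{eq:k0}\\
1+32L_{k+1}\le\tfrac12\exp(\xi^{k+1}),\qquad1+256L_{k+1}^2\le\tfrac12\exp(2\xi^{k+1}).\label{eq:factor}
\end{gather}

\subsubsection*{The regimes}
We give atoms to the laws $\nu_i$ in stages $k=k_0,k_0+1,\dots$ Let $H_i(k)$ be $1$ plus the second moment of the atoms that $\nu_i$ has received up to and including stage $k$, with $H_i(k_0-1)=1$. Regime indices are read modulo $p$.
\begin{itemize}
\item[$\circ$] In the general case, regime $2k-1$ receives an atom at $-b_k$, and regime $2k$ receives an atom at $b_k$. These regimes are different because $p\ge2$. If the receiving regime is $i$, the atom has mass $2\theta_kH_i(k-1)/b_k$. Hence $H_i(k)=(1+32L_{k+1})H_i(k-1)$.
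\item[$\circ$] In the symmetric case, regime $i=k$ receives equal atoms at $\pm b_k$, with total mass $\theta_k^2H_i(k-1)$. Hence $H_i(k)=(1+256L_{k+1}^2)H_i(k-1)$.
\end{itemize}

\begin{lemma}\label{lem:laws}
By adding atoms at $\pm1$, the $\nu_i$ can be completed to probability laws on $\mathbb Z$ with mean zero, which are symmetric in the symmetric case. They satisfy \eqref{eq:moment}, and for $k\ge k_0$,
\[
\int_{|y|<b_k}y^2\,\nu_i(\dd y)\le H_i(k-1),\qquad G_i(b_k)\le\theta_k.
\]
\end{lemma}

\begin{proof}
Suppose that stage $k$ is the $n$-th stage at which regime $i$ receives mass. Number these stages backwards by $j=0,\dots,n-1$. The $j$-th one is at most $k-\lfloor jp/2\rfloor$ in the general case, and it equals $k-jp$ in the symmetric case. In the two respective cases,
\[
\sum_{j\ge0}\xi^{k+1-\lfloor jp/2\rfloor}=\frac{\xi(1+\xi^{-\lfloor p/2\rfloor})}{1-\xi^{-p}}\,\xi^k=\gamma\xi^k,
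\qquad
\sum_{j\ge0}2\xi^{k+1-jp}=\frac{2\xi}{1-\xi^{-p}}\,\xi^k=\gamma\xi^k.
\]
So \eqref{eq:factor} gives
\[
H_i(k)\le2^{-n}\exp(\gamma\xi^k)\le2^{-n}(100L_k)^\gamma.
\]
The atoms of stage $k$ therefore contribute at most $2^{-n}100^\gamma$ to the integral in \eqref{eq:moment}, and this is summable in $n$. They contribute at most $M_k$ to the first absolute moment. Thus the total mass and the total first absolute moment of the atoms of $\nu_i$ are at most $\frac14$. The remaining mass can then be divided over $\pm1$ so as to make the mean zero. The two displayed bounds in the lemma follow from the definition of $H_i$ and from \eqref{eq:k0}.
\end{proof}

\subsubsection*{The rule}
At a position $x\ne0$, a jump is \emph{inward} if its sign is opposite to that of $x$. For each $k\ge k_0$, exactly one regime has an inward jump of size $b_k$. For $k>k_0$ we prescribe the following.
\begin{itemize}
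\item[$\circ$] If $2b_{k-1}\le|x|<b_k/2$, use the regime with an inward jump of size $b_k$.
\item[$\circ$] If $b_k/2\le|x|<2b_k$, use the first regime without an inward jump of size $b_k$.
\end{itemize}
For $|x|<2b_{k_0}$ we use regime $1$. This rule is level-dependent, with $O(\log\log\log R)$ thresholds in $[-R,R]$.

\subsection{Escape to infinity}

\begin{lemma}\label{lem:escape}
Let $k$ be large and $b_k/2\le|X(0)|<b_{k+1}/2$. The probability that $|X|$ reaches $[0,b_k/4]$ before $[b_{k+1}/2,\infty)$ is at most $C/b_{k+1}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_k$, and put
\[
g(z):=\min\bigl\{1,e^{-\theta(|z|-b_k/4)}\bigr\},\qquad \eta:=e^{-\theta b_k/4}=b_{k+1}^{-4}.
\]
Note that $g(z)\le\eta$ for $|z|\ge b_k/2$. We show that the expected increment of $g$ is at most $3\eta$ on $D:=\{b_k/4<|z|<b_{k+1}/2\}$.

First let $b_k/4<x<b_k/2$, let $i$ be the regime used at $x$, and put $H:=H_i(k-1)\ge1$. A jump with $|y|<b_k$ has $\theta|y|\le1$ by \eqref{eq:k0}, so that
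\[
g(x+y)\le g(x)e^{-\theta y}\le g(x)(1-\theta y+\theta^2y^2).
\]
A jump with $|y|\ge b_k$ leads to $|x+y|\ge b_k/2$. Since $\nu_i$ has mean zero, the expected increment of $g$ is at most
\[
g(x)\Bigl(\theta^2H+\theta\int_{|y|\ge b_k}y\,\nu_i(\dd y)-\nu_i(|y|\ge b_k)\Bigr)+\eta.
\]
In the general case, the integral is at most $-2\theta H+G_i(b_k)\le-\theta H$. In the symmetric case, the integral vanishes and $\nu_i(|y|\ge b_k)\ge\theta^2H$. Either way, the expected increment is at most $\eta$. The interval $(-b_k/2,-b_k/4)$ is treated in the same manner.

Next let $b_k/2\le|x|<b_{k+1}/2$. A jump of size at least $b_{k+1}$ leads to a position of modulus at least $b_{k+1}/2$. By the choice of the rule, every other inward jump has size at most $b_{k-1}$ if $|x|<2b_k$, and at most $b_k$ if $|x|\ge2b_k$. So the next position has modulus at least $b_k/2-b_{k-1}$, and there $g\le e\eta\le3\eta$.

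Let $\tau$ be the exit time from $D$. Lemma \ref{lem:exit} gives $\E\,\tau\le Cb_{k+1}^3$. As $g=1$ on $[-b_k/4,b_k/4]$, the probability in question is at most
\[
\E\,g(X(\tau))\le\eta+3\eta\,\E\,\tau\le C/b_{k+1}.\qedhere
\]
\end{proof}

This brings us to the second main result.

\begin{theorem}\label{thm:trans}
Let $p\ge2$ and $\gamma\ge\gamma_p$. There are nondegenerate laws $\nu_1,\dots,\nu_p$ on $\mathbb Z$ with mean zero that satisfy \eqref{eq:moment}, and a level-dependent rule, such that $|X(t)|\to\infty$ almost surely from every starting point. This holds in both models. If $\gamma\ge\gs_p$, the laws can be chosen symmetric.
\end{theorem}

\begin{proof}
Condition \eqref{eq:moment} becomes weaker as $\gamma$ increases, so it suffices to consider the above construction. Let $T_k$ be the first time at which $|X|\ge b_k/2$. These times are finite by Lemma \ref{lem:exit}, and they increase to infinity. By Lemma \ref{lem:escape}, for all sufficiently large $k$ the probability that $|X|\le b_k/4$ at some time in $[T_k,T_{k+1})$ is at most $C/b_{k+1}$. By the Borel--Cantelli lemma, this happens for only finitely many $k$. Hence $|X(t)|\to\infty$.
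\end{proof}

\begin{remark}\label{rem:light}
Regimes with finite variance do not count towards $p$. Indeed, such a regime has $F_i\equiv0$ in the proof of Theorem \ref{thm:rec}, so it never receives a token. The theorem therefore remains true if finitely many of them are added. This also gives a meaning to $\gamma_1=\gs_1=8$. One regime satisfying \eqref{eq:moment} with $\gamma<8$ is jointly recurrent with any finite family of nondegenerate centred regimes of finite variance. For $\gamma=8$ this fails: carry out the symmetric construction with $p=1$, and use the simple random walk when $b_k/2\le|x|<2b_k$.\hfill$\Diamond$
\end{remark}

\subsection{Numerical values}
For $p=2m$, the first minimum in \eqref{eq:gamma} is attained at $\xi^m=m+1$, which gives $\gamma_{2m}=(m+1)^{1+1/m}/m$. For $p=3$, the minimizer is the positive root of $\xi^4=4\xi+3$. The first few values, rounded to three decimals, are as follows.
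\[
\begin{array}{c|cccccc}
p&2&3&4&5&6&p\to\infty\\\hline
\gamma_p&4&3.379&2.598&2.457&2.117&1\\
\gs_p&5.196&4.233&3.738&3.434&3.227&2
\end{array}
\]
It is clear from \eqref{eq:gamma} that $\gamma_p>1$ and $\gs_p>2$ for all $p$. Fixing $\xi$ close to $1$ and letting $p\to\infty$ gives the limits in the last column. Theorems \ref{thm:rec} and \ref{thm:trans} thus have the following consequence.

\begin{corollary}
Any finite family of nondegenerate regimes with mean zero and
\[
\int_\R\frac{y^2}{\log(e+|y|)}\,\nu_i(\dd y)<\infty
\]
is jointly recurrent. The statement is false if the logarithm is raised to any power larger than $1$. For symmetric regimes it holds with the square of the logarithm, and with no larger power.
\end{corollary}

\section{Concluding Remarks}\label{sec:concl}

We have found, for every number of centred regimes, the exact range of exponents for which \eqref{eq:moment} guarantees recurrence under all switching rules. The boundary case is included, and the answer is the same for random walks and L\'evy processes.

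Several questions remain. The regimes could satisfy \eqref{eq:moment} with different exponents. For two regimes, our results show that the pairs $(4,4)$ and $(8,0)$ lie on the boundary of the region where recurrence is guaranteed. We have not determined the boundary between them, which leads to a version of Lemma \ref{lem:sched} with unequal capacities.

Our transient examples use jumps in both directions. If all jumps have the same sign, as in the ruin and queueing models of \cite{BMRS}, then Theorem \ref{thm:rec} still applies, but we do not claim that it is sharp within that class. Finally, the results concern moment classes. For given jump laws, Proposition \ref{prop:crit} is only a sufficient condition, and it would be interesting to have a criterion that is also necessary.

\appendix

\section{The scheduling problem}\label{app}

This appendix proves Lemma \ref{lem:sched}. Put $m:=\lfloor p/2\rfloor$ for its first assertion and $m:=0$ for its second. We first derive a linear inequality that does not depend on how the tokens are placed. We then compare it with geometric sequences.

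\subsection{A linear inequality}

\begin{lemma}\label{lem:linear}
Under the assumptions of Lemma \ref{lem:sched}, for all $k\ge p$,
\begin{equation}\label{eq:linear}
\sum_{j=1}^ks_{j+1}+\sum_{j=1}^{k-m}s_{j+1}\le\Gamma\,(s_k+s_{k-1}+\dots+s_{k-p+1}).
\end{equation}
\end{lemma}

\begin{proof}
Consider the tokens of the stages $j\le k$, and call $k-j$ their \emph{age}. Given a bijection $d:\{1,\dots,p\}\to\{0,\dots,p-1\}$, say that a token on regime $i$ is \emph{lost} if its age is less than $d(i)$. The tokens that are not lost have total weight
\[
\sum_{i=1}^p\Lambda_i(k-d(i))\le\Gamma\,(s_k+\dots+s_{k-p+1}).
\]
All tokens together weigh $2\sum_{j\le k}s_{j+1}$. So it suffices to find a bijection $d$ for which the lost weight is at most $\sum_{n=0}^{m-1}s_{k+1-n}$.

Suppose first that the two tokens of each stage lie on the same regime. Rank the regimes from $0$ to $p-1$ by the age of their youngest token, putting regimes without tokens last. Different regimes have tokens of different ages. If $d(i)$ is the rank of $i$, then no token is lost.

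In general, give each regime two additional tokens of weight zero and infinite age. Order all tokens by increasing age, breaking ties arbitrarily. Select the first two tokens of each regime, list these $2p$ tokens in the same order, and divide the list into consecutive pairs $P_0,\dots,P_{p-1}$. At most $2n$ tokens have age less than $n$. Therefore both tokens of $P_n$ have age at least $n$, and weight at most $s_{k+1-n}$.

Regard each selected token as an edge between its regime and its pair. This defines a bipartite multigraph in which every vertex has degree two. It is a disjoint union of even cycles, so its edges split into two perfect matchings. One of these contains the first token of at least $\lceil p/2\rceil$ regimes. Let $d(i)$ be the index of the pair that this matching assigns to regime $i$.

The matched token of regime $i$ has age at least $d(i)$, and so does every later token on that regime. Hence a lost token must be the first token of its regime, and it must belong to the other matching. There are at most $\lfloor p/2\rfloor=m$ such tokens, and they lie in different pairs. Their total weight is thus at most $\sum_{n=0}^{m-1}s_{k+1-n}$.
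\end{proof}

\subsection{Proof of Lemma \ref{lem:sched}}
For $k\ge p$, put $S_k:=s_k+\dots+s_{k-p+1}$. Fix $N\ge0$, and cut the two sums in \eqref{eq:linear} into blocks of $p$ terms. For all $k\ge k_1:=(N+2)p$, this gives
\begin{equation}\label{eq:blocks}
\sum_{n=0}^N\Bigl(\frac{S_{k+1-np}}{S_k}+\frac{S_{k+1-m-np}}{S_k}\Bigr)\le\Gamma.
\end{equation}
In particular, $1\le S_{k+1}/S_k\le\Gamma$ for $k\ge2p$. So there is a sequence $M\to\infty$, not depending on $N$, along which $M^{-1}\log S_M\to\log\xi$ for some $\xi\in[1,\Gamma]$.

Let $j$ be one of the shifts $1-np$ or $1-m-np$ in \eqref{eq:blocks}. The increments of $\log S_k$ are bounded, so telescoping shows that, along this sequence,
\[
\frac1{M-k_1+1}\sum_{k=k_1}^M\log\frac{S_{k+j}}{S_k}\longrightarrow j\log\xi.
\]
Now average \eqref{eq:blocks} over $k_1\le k\le M$, and bound each arithmetic mean from below by the corresponding geometric mean. In the limit,
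\[
\sum_{n=0}^N\bigl(\xi^{1-np}+\xi^{1-m-np}\bigr)\le\Gamma.
\]
Since $N$ is arbitrary, we must have $\xi>1$, and
\[
\Gamma\ge\frac{\xi\,(1+\xi^{-m})}{1-\xi^{-p}}.
\]
By \eqref{eq:gamma}, the right-hand side is at least $\gamma_p$ if $m=\lfloor p/2\rfloor$, and at least $\gs_p$ if $m=0$.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{BPZF} D.S. Bernstein, T.J. Perkins, S. Zilberstein and L. Finkelstein (2002). Scheduling contract algorithms on multiple processors. \emph{Proceedings of the 18th National Conference on Artificial Intelligence}, 702--706.

\bibitem{BMRS} O. Boxma, M. Mandjes, D. Rutgers and W. Scheinhardt (2026). Transient behavior of threshold-dependent ruin and queueing models with phase-type jumps. arXiv:2610.11939.

\bibitem{Bre} J. Br\'emont (2023). On homogeneous and oscillating random walks on the integers. \emph{Probability Surveys} 20, 87--112.

\bibitem{CF} K.L. Chung and W.H.J. Fuchs (1951). On the distribution of values of sums of random variables. \emph{Memoirs of the American Mathematical Society} 6.

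\bibitem{DKL} R. Durrett, H. Kesten and G. Lawler (1991). Making money from fair games. In \emph{Random Walks, Brownian Motion, and Interacting Particle Systems}, Birkh\"auser, 255--267.

\bibitem{Gal} S. Gal (1980). \emph{Search Games}. Academic Press.

\bibitem{GMPW} N. Georgiou, M.V. Menshikov, D. Petritis and A.R. Wade (2019). Markov chains with heavy-tailed increments and asymptotically zero drift. \emph{Electronic Journal of Probability} 24; arXiv:1806.07166.

\bibitem{Kem} J.H.B. Kemperman (1974). The oscillating random walk. \emph{Stochastic Processes and their Applications} 2, 1--29.

\bibitem{KL} H. Kesten and G.F. Lawler (1992). A necessary condition for making money from fair games. \emph{Annals of Probability} 20, 855--882.

\bibitem{KyL} A.E. Kyprianou and R.L. Loeffen (2010). Refracted L\'evy processes. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 46, 24--44.

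\bibitem{LAH} A. L\'opez-Ortiz, S. Angelopoulos and A.M. Hamel (2014). Optimal scheduling of contract algorithms for anytime problem-solving. \emph{Journal of Artificial Intelligence Research} 51, 533--554.

\bibitem{MPW1} M.V. Menshikov, D. Petritis and A.R. Wade (2018). Heavy-tailed random walks on complexes of half-lines. \emph{Journal of Theoretical Probability} 31; arXiv:1610.00881.

\bibitem{MPW2} M. Menshikov, S. Popov and A. Wade (2017). \emph{Non-homogeneous Random Walks}. Cambridge University Press.

\bibitem{NY} K. Noba and K. Yano (2019). Generalized refracted L\'evy process and its application to exit problem. \emph{Stochastic Processes and their Applications} 129; arXiv:1608.05359.

\bibitem{PPS} Y. Peres, S. Popov and P. Sousi (2012). Self-interacting random walks. arXiv:1203.3459.

\bibitem{RF} B.A. Rogozin and S.G. Foss (1978). Recurrency of an oscillating random walk. \emph{Theory of Probability and its Applications} 23, 155--162.

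\bibitem{Vo} T.D. Vo (2022). The oscillating random walk on $\mathbb Z$. arXiv:2201.01515.

\end{thebibliography}

\end{document}
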